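\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Propagation-Independent Network Calculus Bounds for Fully Reserved Time-Sensitive Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Nodal delay bounds for time-sensitive networks can be added up when traffic is reshaped at every hop. Without reshaping, bursts may feed each other around cycles, and even the existence of a delay bound is in question. This paper studies networks of FIFO $g^{x}$-servers of latency-rate type, a packet-level model that covers links, strict priority and credit-based shaping. The flows are token-bucket constrained and have variable-length packets. For any topology and any load up to 100\%, an end-to-end bound, possibly infinite, is derived from a linear program of polynomial size. When the guaranteed rate of each node equals the total rate of its flows, the bound is proved to be the exact worst case over all behaviors allowed by the model and all constant propagation delays. If, in addition, no route segment has a detour made of two route segments, the bound is exact for every choice of propagation delays, and the program decides stability. As applications, rings are shown to be stable even at 100\% load, with a closed-form bound in the symmetric case. Networks whose routes have at most three nodes are also stable at this load, while four nodes allow instability.
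\end{abstract}

\section{Introduction}\label{sec-1}

In a time-sensitive network (TSN), the flows of a traffic class share one FIFO queue at each output port. The queue is drained under strict priority (SP), often through a credit-based shaper (CBS) \cite{8021Q}. Under stream reservation, the idle slope of the shaper is set to the bandwidth that the flows have reserved. The queue may then run at 100\% of its guaranteed rate, however lightly the link is loaded. We call a network \emph{fully reserved} if this holds at every queue. The routes may also create cyclic dependencies among the queues, as they do in rings.

Delay guarantees for such networks are usually obtained with network calculus \cite{Chang00}\cite{NetCal}. Jiang \cite{Jiang24} showed that the service curves commonly used for SP and CBS fail once a packet is counted only at its last bit, and replaced them with the max-plus $g^{x}$-server model. The resulting nodal bounds confirm and sharpen earlier ones, including those of \cite{Ehsan23}. To reach end-to-end bounds, that work relies on asynchronous traffic shaping (ATS), which restores the specification of each flow at every hop \cite{ECRTS16}\cite{LeBoudec18}. Without ATS, three questions remain. Is the worst-case delay finite? How large is it? How much of it is due to packetization?

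For FIFO networks without cycles, the exact fluid worst case is given by a formula in sink trees \cite{Lenzini06} and by a mixed-integer program of exponential size in general \cite{BS15}. A recent account of bounds for such networks is in \cite{Scheffler26}. With cycles, FIFO can be unstable at arbitrarily low load \cite{Andrews09}, and the available analyses give sufficient conditions for stability. They include the utilization limit $1/(h-1)$ for routes of $h$ nodes \cite{CL00}, the conditions of \cite{Rizzo08}, total flow analysis with a fixed point \cite{Thomas19}, and the linear programs of Bouillard \cite{Bouillard20}, who notes that deciding stability is open in general. The stability theorems for rings \cite{TG96}\cite{NetCal}\cite{Bouillard18} require a load strictly below 100\%.

In this paper, we answer the three questions for fully reserved networks of $g^{x}$-servers, in the sense that we find the best bound that does not depend on the propagation delays. The starting point is that the guarantee of a fully reserved node never forgets. Once its input has lagged behind the reserved rate by some amount, the node is entitled to a matching backlog for as long as the sources lose no tokens. The worst case can therefore be prepared one node at a time, even around cycles. The main contributions are:
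\begin{itemize}
\item A packet-level end-to-end bound, computable in polynomial time and valid for any topology and any load up to 100\%, cf. Theorem \ref{th-ub};
\item A proof that, under full reservation, this bound is the exact worst case over all propagation delays, and for each choice of them in detour-free networks, with a corresponding exact stability test, cf. Theorem \ref{th-lb} and Corollary \ref{cor-stab};
\item A proof that, under full reservation with positive latencies, strict service curves and line shaping cannot lower the fluid version of this propagation-independent bound, cf. Theorem \ref{th-fluid};
\item Stability of all rings at 100\% load, a closed form for the symmetric ring, and the exact route length up to which every topology is stable, cf. Theorems \ref{th-ring} and \ref{th-hops} and Corollary \ref{cor-sym}.
\end{itemize}

The closest earlier work is \cite{Bouillard20}, which gives upper bounds for any topology. We borrow from it and from \cite{BS15} the idea of tracing a time instant backward through FIFO nodes. Cycles are handled by the stopped-time method \cite{Cruz91}, in the optimization form of \cite{Bouillard18}. Building a bad scenario in successive phases is familiar from instability proofs such as \cite{Andrews09}.

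The paper proceeds as follows. Section \ref{sec-2} gives the model, and Section \ref{sec-3} the linear program. The bound is proved in Section \ref{sec-4} and its exactness in Section \ref{sec-5}. Section \ref{sec-6} treats rings and short routes, and Section \ref{sec-7} concludes.

\section{System Model and Notation}\label{sec-2}

\subsection{Flows and Nodes}

There are finitely many nodes and flows. A node is the queue of the considered class at one port, and is crossed by at least one flow. The route of a flow is a sequence of distinct nodes. Cumulative functions such as $A(t)$ count the bits of packets that have arrived strictly before $t$.

Flow $f$ sends at times $t\ge0$, with arrival curve $\sigma_f+\rho_f t$ at its first node, where $\rho_f>0$. Its packets may have any real lengths in $[l^m_f,l^M_f]$, where $0<l^m_f<l^M_f\le\sigma_f$.

Consecutive nodes $i,k$ of a route are joined by a link, which preserves packet order and has a constant propagation delay $\pi_{ik}\ge0$. At a node, packets are numbered $1,2,\dots$ in order of arrival. Ties between different inputs (links or local sources) are broken arbitrarily. Packet $n$ has length $l(n)$, arrival time $a(n)$ and departure time $d(n)\ge a(n)$, and packets leave in the order of their numbers. Let $L(m,n)=\sum_{j=m}^{n-1}l(j)$.

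Each node $k$ is a $g^{x}$-server \cite[Def.~5]{Jiang24} with $g(v)=v/R_k+T_k$. This means that, for every packet $n$,
\begin{equation}\label{eq-gx}
d(n)\le\max_{1\le m\le n}\Big\{a(m)+\frac{L(m,n)}{R_k}\Big\}+T_k+x_k(l(n)).
\end{equation}
Here $T_k\ge0$, and $x_k$ is nondecreasing with $0\le x_k(v)\le v/R_k$. Table \ref{tb-1} lists examples, which follow from Lemma 1 and Theorems 3--5 of \cite{Jiang24}. In the table, $c$ is the link rate, $I$ the idle slope, $l^{M_l}$ the largest packet length of lower priority, and $(\sigma_H,\rho_H)$ a token bucket for the higher priority traffic at the port.

\begin{table}[htb]
\caption{Nodes that satisfy (\ref{eq-gx})}\label{tb-1}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Node & $R$ & $T$ & $x(v)$\\ \hline
Link & $c$ & $0$ & $v/c$\\ \hline
SP queue & $c-\rho_H$ & $(\sigma_H+l^{M_l})/R$ & $v/R$\\ \hline
CBS at top priority & $I$ & $l^{M_l}/c$ & $v/c$\\ \hline
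Curve $R(t-T)^+$ & $R$ & $T$ & $0$\\ \hline
\end{tabular}
\end{table}

A \emph{scenario} is any behavior of the sources and nodes that obeys these rules. The delay of a packet is the sum of $d(n)-a(n)$ over its route, so propagation is not counted. We write $D_f(\ell;\pi)$ for the supremum, over all scenarios, of the delay of a packet of flow $f$ with length $\ell$. The network is \emph{stable} if all these delays have a common finite bound.

\subsection{Segments}

A \emph{segment} is a sequence of consecutive nodes of some route. A single node is also a segment. Let $F(u)$ be the set of flows whose routes contain the segment $u$, and let
$$
\rho(u)=\sum_{f\in F(u)}\rho_f,\qquad \sigma(u)=\sum_{f\in F(u)}\sigma_f .
$$
Likewise, $\theta(u)=\sum_{f\in F(u)}\theta_f$ for any numbers $\theta_f$, while $l^M(u)=\max_{f\in F(u)}l^M_f$. \emph{Throughout the paper, $\rho(k)\le R_k$ at every node $k$.} The network is fully reserved if equality holds at every node.

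Let $U_k$ be the set of segments that end at $k$ and have at least two nodes. For $f\in F(k)$, let $f[k]$ be the route of $f$ up to $k$. A \emph{walk} is any sequence of nodes joined by links, and $\Pi(y)$ is the total propagation delay of the walk $y$. If $v$ ends where $u$ starts, $vu$ is their concatenation, with the common node written once.

\begin{definition}
A \emph{detour} of a segment $u$ is a walk $y\ne u$ that has the same first and last nodes as $u$ and is a concatenation of two segments. The propagation delays are \emph{$\Lambda$-separated} if $|\Pi(u)-\Pi(y)|>\Lambda$ for every segment $u$ and every detour $y$ of it.
\end{definition}

In a detour-free network, all propagation delays are $\Lambda$-separated for every $\Lambda$. An example is a ring of $N$ nodes whose routes have at most $(N+1)/2$ nodes, as under shortest-path routing. There, two segments together have fewer than $N$ links.

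In any network, $\Lambda$-separated delays exist for every $\Lambda$. Indeed, a segment $u$ repeats no node, so a walk with the same first node that uses each link as often as $u$ does is $u$ itself. Hence the finitely many differences $\Pi(u)-\Pi(y)$ are nonzero linear forms in $\pi$. It suffices to take a positive $\pi$ at which none vanishes, and to scale it up.

\section{The Linear Program}\label{sec-3}

\subsection{Excess Burstiness}

The program has a variable $z_k\ge0$ for each node, which stands for the burstiness at its input in excess of $\sigma(k)$. It has a variable $w_u\ge0$ for each $u\in U_k$, which stands for the time for which the first node of $u$ holds traffic bound for $k$. In the sums below, $w_y=0$ if the walk $y$ is not a segment. For $u\in U_k$ with first node $i$, let
$$
B_u=\sigma(i)-\sigma(u)+R_i\big[T_i+x_i(l^M(u))\big]\ge0 .
$$
The constraints, for all $k$ and all $u\in U_k$, are
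\begin{align}
R_iw_u+\sum_{v\in U_i}\rho(v)\,w_{vu}&\le z_i+B_u, \label{eq-lp1}\\
z_k&\le\sum_{u\in U_k}\rho(u)\,w_u. \label{eq-lp2}
\end{align}
Let $z^*_k\in[0,\infty]$ be the supremum of $z_k$ under (\ref{eq-lp1}) and (\ref{eq-lp2}). A route of $h$ nodes has at most $h^2$ segments. Hence, for rational data, $z^*$ is computable in polynomial time.

For a finite vector $z\ge0$, let $\Phi_k(z)$ be the maximum of the right side of (\ref{eq-lp2}) under the constraints (\ref{eq-lp1}) for $u\in U_k$. The map $\Phi$ is nondecreasing, and it is continuous by linear programming duality. A vector $z\ge0$ is part of a feasible solution exactly when $z\le\Phi(z)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lm-fix}
(i) The iterates $\Phi^n(0)$ increase to $z^*$.

(ii) If $z^*_k<\infty$, then $z_i^*<\infty$ for every node $i$ with a walk to $k$, and $z^*_k=\Phi_k(z^*)$.

(iii) All $z^*_k$ are finite if and only if the \emph{homogeneous system}, which is (\ref{eq-lp1})--(\ref{eq-lp2}) with all $B_u=0$, forces $z=0$.
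\end{lemma}

The next lemma explains why no variables are needed for the contents of the token buckets.

\begin{lemma}\label{lm-tok}
Fix $k$ and $z\ge0$. Suppose that $w_u\ge0$ for $u\in U_k$, that $0\le\theta_f\le\sigma_f$ for $f\in F(k)$, and that for each $u\in U_k$, with first node $i$,
\begin{equation}\label{eq-tok}
R_iw_u+\sum_{v\in U_i}\rho(v)w_{vu}+\theta(u)\le z_i+B_u+\sigma(u).
\end{equation}
Then $\theta(k)+\sum_{u\in U_k}\rho(u)w_u\le\sigma(k)+\Phi_k(z)$.
\end{lemma}

\begin{proof}
The pairs $(w,\theta)$ in question form a compact set. Among those that maximize $\theta(k)+\sum\rho(u)w_u$, take one with the largest $\theta(k)$. It suffices to show that $\theta_f=\sigma_f$ for all $f$, since (\ref{eq-tok}) is then (\ref{eq-lp1}).

Suppose $\theta_f<\sigma_f$. The constraints containing $\theta_f$ belong to suffixes of $f[k]$. One of them is tight, since otherwise $\theta_f$ could be raised. Let $u$ be the longest such suffix. As $\theta(u)<\sigma(u)$, we have $w_y>0$ for some $y\in U_k$ that has $u$ as a suffix, possibly $y=u$. Raise $\theta_f$ by a small $\delta$ and lower $w_y$ by $\delta/\rho(y)$. Every tight constraint containing $\theta_f$ belongs to a suffix of $y$, so it contains $w_y$ with a coefficient of at least $\rho(y)$. The new pair is thus feasible, has the same objective value, and has a larger $\theta(k)$. This is a contradiction.
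\end{proof}

\subsection{The Delay Formula}

Let $f$ have route $(k_1,\dots,k_h)$, and let $0\le\ell\le l^M_f$. Put $r_{ij}=\rho(k_i,\dots,k_j)$ for $i<j$, and $r_{jj}=R_{k_j}$. If $z^*_{k_h}=\infty$, set $\Delta_f(\ell)=\infty$. Otherwise, define $\delta_1,\dots,\delta_h$ successively by
\begin{equation}\label{eq-delta}
\sum_{i=1}^{j}r_{ij}\delta_i=\sigma(k_j)+z^*_{k_j}-\ell+R_{k_j}\big[T_{k_j}+x_{k_j}(\ell)\big],
\end{equation}
and set
\begin{equation}\label{eq-Delta}
\Delta_f(\ell)=\delta_1+\dots+\delta_h .
\end{equation}

All $\delta_j$ are nonnegative, by induction on $j$. To see this, apply Lemma \ref{lm-tok} at $k_j$ with $z=z^*$, $\theta_f=\ell$, $w_{(k_i,\dots,k_j)}=\delta_i$ for $i<j$, and all other variables zero. Its hypothesis follows from the earlier equations (\ref{eq-delta}). By Lemma \ref{lm-fix}(ii), its conclusion is $\ell+\sum_{i<j}r_{ij}\delta_i\le\sigma(k_j)+z^*_{k_j}$, which gives $\delta_j\ge0$.

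As an example, for a network consisting of one standalone CBS, (\ref{eq-Delta}) is $\frac{\sigma}{I}+(\frac1c-\frac1I)\ell$. At the smallest packet length, this is the bound of \cite[Thm.~4]{Jiang24}.

\section{End-to-End Delay Bound Analysis}\label{sec-4}

\begin{theorem}\label{th-ub}
In any topology, if $\rho(k)\le R_k$ at every node, then $D_f(\ell;\pi)\le\Delta_f(\ell)$ for all $f$, $\ell\in[l^m_f,l^M_f]$ and $\pi$.
\end{theorem}

For the proof, fix a scenario. Let $A_f$ be the cumulative function of source $f$, with $A_f(t)=0$ for $t\le0$, and define
$$
E_f(t)=\inf_{s\le t}\{A_f(s)+\sigma_f+\rho_f(t-s)\}.
$$
This is the traffic sent before $t$ plus the tokens in hand. The function $E_f(t)-\rho_ft$ is nonincreasing, and
\begin{equation}\label{eq-E}
A_f(t^+)\le E_f(t)\le A_f(t)+\sigma_f .
\end{equation}

\subsection{Cuts and Their Lag}

\begin{definition}
A \emph{cut} $\gamma$ at node $k$ consists of a time $t$ and a division of the packet sequence of $k$ into an initial part, said to be \emph{ahead}, and the rest, said to be \emph{behind}. Packets ahead must arrive no later than $t$, and packets behind no earlier than $t$. The cut $\gamma_n$ has time $a(n)$ and packets $1,\dots,n-1$ ahead.
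\end{definition}

A cut is traced upstream as follows. Put $t_{(k)}=t$. For $u=(i,i',\dots,k)\in U_k$, let $u'=(i',\dots,k)$. Let $t_u$ be the minimum of $t_{u'}-\pi_{ii'}$ and of the arrival times at $i$ of the packets of $F(u)$ that are behind. Put $w_u=t_{u'}-\pi_{ii'}-t_u\ge0$. Two facts hold for the packets of $F(u)$:
\begin{itemize}
\item[(a)] Those behind reach $i$ no earlier than $t_u$, and leave it no earlier than $t_u+w_u$.
\item[(b)] Those ahead reach $i$ no later than $t_u$.
\end{itemize}
Both follow by induction on the length of $u$. A packet behind reaches $i'$ no earlier than $t_{u'}$, which gives (a). A packet ahead reaches $i'$ by $t_{u'}$, hence $i$ by $t_{u'}-\pi_{ii'}$. By FIFO along $u$, it also precedes at $i$ every packet of $F(u)$ that is behind. This gives (b).

For $f\in F(k)$, let $N_f$ be the number of its bits that are ahead, and put
$$
\theta_f=E_f(t_{f[k]})-N_f,\qquad \tau_f=t-\Pi(f[k])-t_{f[k]} .
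$$
By (a) and (b), or by the definition of a cut if $f$ starts at $k$, we have $A_f(t_{f[k]})\le N_f\le A_f(t_{f[k]}^+)$. So $0\le\theta_f\le\sigma_f$ by (\ref{eq-E}). Also, $\tau_f$ is the sum of $w_u$ over the $u\in U_k$ with $f\in F(u)$. With $Y_f=\theta_f+\rho_f\tau_f$, the \emph{lag} of the cut is
\begin{equation}\label{eq-Y}
Y(\gamma)=\sum_{f\in F(k)}Y_f=\theta(k)+\sum_{u\in U_k}\rho(u)w_u .
\end{equation}
We use two lower bounds on $Y_f$. For any suffix $u$ of $f[k]$, and any $s\ge t_{f[k]}$,
\begin{align}
Y_f&\ge\rho_f\big(t-\Pi(u)-t_u\big), \label{eq-Y1}\\
Y_f&\ge E_f(s)-N_f+\rho_f\big(t-\Pi(f[k])-s\big). \label{eq-Y2}
\end{align}
The first drops nonnegative terms. The second holds because $E_f(s)-\rho_fs$ is nonincreasing.

Fix a horizon $t_{\max}\ge0$. Define $z_k$ by letting $\sigma(k)+z_k$ be the supremum of $Y(\gamma)$ over the cuts at $k$ with time at most $t_{\max}$. This is finite, since $\tau_f\le t_{\max}$. Also $z_k\ge0$, since the cut at time $0$ with nothing ahead has $\theta_f=\sigma_f$ for all $f$.

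\subsection{Delay and Lag Share One Budget}

\begin{lemma}\label{lm-node}
For any packet $n$ of node $i$ with $a(n)\le t_{\max}$,
\begin{multline*}
R_i\big(d(n)-a(n)\big)+Y(\gamma_n)\\
\le\sigma(i)+z_i+R_i\big[T_i+x_i(l(n))\big].
\end{multline*}
\end{lemma}

\begin{proof}
Let $m\le n$. The cut $\gamma_m$ is no later than $\gamma_n$, and every packet behind $\gamma_n$ is behind $\gamma_m$. So each traced time of $\gamma_m$ is at most the corresponding time of $\gamma_n$. Apply (\ref{eq-Y2}) to $\gamma_m$, with $s$ the time $t_{f[i]}$ of $\gamma_n$, and sum over $f\in F(i)$. This gives
$$
Y(\gamma_m)\ge Y(\gamma_n)+L(m,n)-\rho(i)\big(a(n)-a(m)\big).
$$
Since $\rho(i)\le R_i$ and $Y(\gamma_m)\le\sigma(i)+z_i$, it follows that
$$
a(m)+\frac{L(m,n)}{R_i}\le a(n)+\frac{\sigma(i)+z_i-Y(\gamma_n)}{R_i}.
$$
Inserting this in (\ref{eq-gx}) proves the lemma.
\end{proof}

\begin{lemma}\label{lm-sub}
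We have $z\le\Phi(z)$, and hence $z\le z^*$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a cut at $k$ with time at most $t_{\max}$. By (\ref{eq-Y}) and Lemma \ref{lm-tok}, it suffices to show that its numbers $(w,\theta)$ satisfy (\ref{eq-tok}). Fix $u\in U_k$, with first node $i$.

By (a), (b) and FIFO, there is a cut $\gamma'$ at $i$, with time $t_u$, that divides the packets of $F(u)$ as $\gamma$ does. If $w_u>0$, the first packet $n$ of $F(u)$ that is behind reaches $i$ exactly at $t_u$, and we take $\gamma'=\gamma_n$. By (a), its delay at $i$ is at least $w_u$, and its length is at most $l^M(u)$. Lemma \ref{lm-node} then gives
\begin{equation}\label{eq-cutu}
R_iw_u+Y(\gamma')\le z_i+B_u+\sigma(u).
\end{equation}
If $w_u=0$, then (\ref{eq-cutu}) holds by the definition of $z_i$.

Let $t'_v$ be the traced times of $\gamma'$. Whenever $vu$ is a segment, $t'_v\le t_{vu}$. This follows by induction, because a packet of $F(vu)$ behind $\gamma$ is a packet of $F(v)$ behind $\gamma'$.

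For $f\in F(i)$, apply (\ref{eq-Y1}) to $\gamma'$ and the longest suffix $\bar v$ of $f[i]$ such that $\bar vu$ is a segment. This yields
$$
Y_f(\gamma')\ge\rho_f\big(t_u-\Pi(\bar v)-t_{\bar vu}\big)
=\rho_f\sum_{v\in U_i:\,f\in F(v)}w_{vu}.
$$
If $f\in F(u)$, then $\bar v=f[i]$, and $N_f$ is the same for both cuts. So (\ref{eq-Y2}), applied to $\gamma'$ with $s=t_{f[k]}$, gives the same bound with $\theta_f$ added. Summing over $f$, we obtain
$$
Y(\gamma')\ge\theta(u)+\sum_{v\in U_i}\rho(v)w_{vu}.
$$
Together with (\ref{eq-cutu}), this is (\ref{eq-tok}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ub}]
We may assume $z^*_{k_h}<\infty$. Let a packet of $f$, with length $\ell$, be sent at time $s$ and have delays $D_1,\dots,D_h$ at its nodes. Choose $t_{\max}$ after its last departure.

Let $n$ be its number at $k_j$. The packet is behind $\gamma_n$, so for $i\le j$ the traced time $t_{(k_i,\dots,k_j)}$ is at most its arrival time at $k_i$. By (\ref{eq-Y1}), every $f'\in F(k_i,\dots,k_j)$ has
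$$Y_{f'}\ge\rho_{f'}(D_i+\dots+D_{j-1}).$$
For $f$ itself, (\ref{eq-Y2}) gives this bound for $i=1$ with $\ell$ added, because $E_f(s)\ge N_f+\ell$. Hence $Y(\gamma_n)\ge\ell+\sum_{i<j}r_{ij}D_i$. By Lemmas \ref{lm-node} and \ref{lm-sub} and by (\ref{eq-delta}), $\sum_{i\le j}r_{ij}(D_i-\delta_i)\le0$.

With $S_j=\sum_{i\le j}(D_i-\delta_i)$, summation by parts turns this into
\begin{equation}\label{eq-abel}
r_{jj}S_j\le\sum_{i<j}(r_{i+1,j}-r_{ij})S_i .
\end{equation}
The coefficients on the right are nonnegative. So $S_j\le0$ for all $j$ by induction, and $S_h\le0$ is the claim.
\end{proof}

\section{Exactness under Full Reservation}\label{sec-5}

\subsection{Packet Scenarios That Approach the Bound}

\begin{theorem}\label{th-lb}
Let the network be fully reserved, and let $\ell\in[l^m_f,l^M_f]$. For every $\Delta<\Delta_f(\ell)$ there is a $\Lambda$ such that $D_f(\ell;\pi)>\Delta$ for all $\Lambda$-separated $\pi$. Consequently, in any topology,
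$$
\sup_\pi D_f(\ell;\pi)=\Delta_f(\ell).
$$
If the network is also detour-free, then $D_f(\ell;\pi)=\Delta_f(\ell)$ for every $\pi$, including $\pi=0$.
\end{theorem}

\begin{proof}
The last two statements follow from the first and Theorem \ref{th-ub}. For the first, we build a scenario out of finitely many episodes.

\emph{Step 1: Sources.} Until the last episode ends, no source loses tokens. That is, the level $\sigma_f+\rho_ft-A_f(t)$ of its bucket stays in $[0,\sigma_f]$ for $t\ge0$, which implies the arrival curve.

From any level, a source can empty its bucket within time $l^m_f/\rho_f$ by sending packets of length $l^m_f$ as early as possible. Since $l^m_f<l^M_f$, every large enough real number is a sum of allowed lengths. So, by sending each packet as soon as its tokens are there, the source can have an empty bucket again after any sufficiently long prescribed time. It then reaches any level in $(0,\sigma_f]$ by waiting.

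Hence there is a $\Lambda_0$ with the following property. At times that are at least $\Lambda_0$ apart and later than $\Lambda_0$, we may prescribe any levels in $(0,\sigma_f]$. At each of these times, we may also prescribe a first packet to be sent, of any allowed length not exceeding the level.

\emph{Step 2: Episodes.} An episode is specified by:
\begin{itemize}
\item a node $k$, an end time $t^\circ$, and a nonempty set $G\subseteq F(k)$;
\item for each $f\in G$, an allowed length $\ell_f$ and a level $\theta_f\in[\ell_f,\sigma_f]$;
\item a number $w_u\ge0$ for each $u$ in the set $V$ of all suffixes of the segments $f[k]$, $f\in G$, including $(k)$.
\end{itemize}
Put $\theta_f=0$ for $f\notin G$, and $w_y=0$ for $y\notin V$. For each walk $y$ ending at $k$, let
$$
t_y=t^\circ-\Pi(y)-\sum_{u\text{ a suffix of }y}w_u ,
$$
where $y$ counts as a suffix of itself.

For each $u\in V$, the first node of $u$ \emph{pauses}: all packets arriving in $[t_u,t_u+w_u]$ leave at $t_u+w_u$. Outside its pauses, a node forwards packets at once.

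For each flow $f$, consider the walks $y=f[i]u$, where $u\in V$ starts at a node $i$ of the route of $f$. If $f\in G$ and $y=f[k]$, we prescribe at time $t_y$ the level $\theta_f$ and a \emph{marked} packet of length $\ell_f$. For every other such walk, we prescribe at $t_y$ a small level $\epsilon>0$.

Let $\Lambda$ exceed $\Lambda_0+\sum_{u\in V}w_u$ for every episode, and let $\pi$ be $\Lambda$-separated. Two different segments of $V$ with the same first node are detours of each other, so the pauses of a node are disjoint. Next, consider different walks $f[i]u$ and $f[i']u'$, with $i$ not after $i'$ on the route of $f$. Removing their common beginning $f[i]$ leaves $u$ and a detour of $u$. So their times are more than $\Lambda_0$ apart, and Step 1 applies. The end times are taken so late and so far apart that different episodes do not interact.

Simultaneous arrivals are ordered by a ranking of the inputs of the node, and within an input by the order on that input. This is well defined even if $\pi=0$, since comparing two packets only requires following their finite routes backward. At time $t_u$, the first node of $u\in V$ ranks first the input of a flow in $G\cap F(u)$ with the largest $\ell_f$. By induction from the longest segments of $V$, a marked packet of that length arrives at $t_u$ and is the first packet of the pause. We call it the \emph{leader} of $u$.

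\emph{Step 3: Counting arrivals.} With $A_i$ the cumulative arrivals at node $i$, define
$$
X_i(t)=\sum_{f\in F(i)}\big[\sigma_f+\rho_f\big(t-\Pi(f[i])\big)\big]-A_i(t).
$$
Let $u\in V$ start at $i$, and let $f\in F(i)$. We claim that the packets of $f$ that reach $i$ before $t_u$ are exactly those sent before $t_{f[i]u}$.

To see this, go upstream along $f$. At a node $j$, let $y$ be the walk that follows $f$ from $j$ to $i$ and then follows $u$. By induction, the packets in question are those that leave $j$ before $t_y+w_y$. If $y\in V$, these are the packets that arrive before $t_y$, by the definition of a pause. If $y\notin V$, then $w_y=0$, and $y$ is a detour of every segment of $V$ starting at $j$. So $t_y$ lies in no pause of $j$, and the same conclusion holds. This proves the claim.

The level of $f$ at time $t_{f[i]u}$ is $\theta_f$ if $f\in G\cap F(u)$, and $\epsilon$ otherwise. With $M$ the number of flows, summing over $f\in F(i)$ gives
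\begin{equation}\label{eq-X}
0\le X_i(t_u)-\theta(u)-\sum_{v\in U_i}\rho(v)w_{vu}\le M\epsilon .
\end{equation}

\emph{Step 4: The service guarantee.} Say that node $i$ is \emph{charged to} $\zeta_i$ if $X_i(s)\ge\sigma(i)+\zeta_i$ at some earlier arrival instant $s$. Let $m$ be the first packet arriving at $s$, and let $n$ be the leader of $u$. Because $\rho(i)=R_i$,
$$
a(m)+\frac{L(m,n)}{R_i}=t_u+\frac{X_i(s)-X_i(t_u)}{R_i},
$$
however far back $s$ lies. By (\ref{eq-X}), the leader satisfies (\ref{eq-gx}) for all small $\epsilon$ if
\begin{multline}\label{eq-ok}
R_iw_u+\sum_{v\in U_i}\rho(v)w_{vu}+\theta(u)\\
<\sigma(i)+\zeta_i+R_i\big[T_i+x_i(l(n))\big].
\end{multline}
For later packets of the pause, the maximum in (\ref{eq-gx}) is larger by at least $l(n)/R_i\ge x_i(l(n))$, so they satisfy (\ref{eq-gx}) as well. A packet that is forwarded at once always does. Thus we only need (\ref{eq-ok}) for those $u$ with $w_u>0$.

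\emph{Step 5: Charging the nodes.} Fix $\kappa\in(0,1)$. A round consists of one episode for each node $k$, with $G=F(k)$, $\theta_f=\sigma_f$, $\ell_f=l^M_f$ and $w_{(k)}=0$. The leader of $u$ then has length $l^M(u)$.

In the first round, all $w_u$ are zero. By (\ref{eq-X}) for $u=(k)$, it charges every node to $0$. Suppose now that the nodes are charged to a vector $\zeta\ge0$. In the next round, take for $(w_u)_{u\in U_k}$ an optimal solution for $\Phi_k(\zeta)$, multiplied by $\kappa$. Wherever $w_u>0$, the constraint (\ref{eq-lp1}) with $z=\zeta$ is strict, which is (\ref{eq-ok}). By (\ref{eq-X}), this round charges the nodes to $\kappa\Phi(\zeta)$.

After $n+1$ rounds, the charge is $\zeta=(\kappa\Phi)^n(0)$. By Lemma \ref{lm-fix}(i) and continuity, taking $n$ large and then $\kappa$ near $1$ makes $\zeta_k$ arbitrarily close to $z^*_k$, or arbitrarily large if $z_k^*=\infty$.

\emph{Step 6: The delayed packet.} The last episode has $k=k_h$, $G=\{f\}$ for the flow $f$ of the theorem, and $\theta_f=\ell_f=\ell$. Its marked packet leads every pause, so its delay is $\sum_{u\in V}w_u$.

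If $\Delta_f(\ell)<\infty$, choose $\kappa'\in(0,1)$ with $\kappa'\Delta_f(\ell)>\Delta$, and put $w_{(k_j,\dots,k_h)}=\kappa'\delta_j$. By (\ref{eq-delta}), inequality (\ref{eq-ok}) holds with $\zeta=z^*$ wherever $\delta_j>0$. It therefore holds for a suitable charge from Step 5. If $\Delta_f(\ell)=\infty$, take $w_{(k_h)}>\max\{\Delta,0\}$ and all other $w_u$ zero. Then (\ref{eq-ok}) holds once $\zeta_{k_h}$ is large.

The numbers $\kappa'$, $n$, $\kappa$, $\epsilon$ and $\Lambda$ are chosen in this order, and none depends on $\pi$. This completes the proof.
\end{proof}

Lemma \ref{lm-fix}(iii) now gives a polynomial-time stability test.

\begin{corollary}\label{cor-stab}
A fully reserved network has a finite delay bound valid for all propagation delays if and only if the homogeneous system forces $z=0$. If it is detour-free, the same condition is necessary and sufficient for stability at any given $\pi$.
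\end{corollary}

The test involves only routes and rates. So packetization has no influence on whether the bound is finite. It affects the value in just two ways: through the length $\ell$ of the packet itself, and through the largest length $l^M(u)$ on each segment.

As a remark, $\Delta_f(\ell)$ is also the limit of $\sup_\pi D_f(\ell;\pi)$ when all source rates are multiplied by $\lambda\uparrow1$. Theorem \ref{th-ub} still applies to the slower sources. Conversely, stretch time by $1/\lambda$ in the scenario above. The finitely many delayed leaders satisfy (\ref{eq-gx}) strictly for small $\epsilon$, so the scenario remains valid for $\lambda$ near $1$.

\subsection{Work-Conserving Ports and Line Shaping}

The nodes in the above scenario pause and release bursts instantly, as (\ref{eq-gx}) and min-plus service curves allow. One might hope to gain by excluding such behavior. At the fluid level, nothing is gained. Let $\Delta^0_f$ be the value of (\ref{eq-Delta}) when $\ell=0$ and all $x_k$ are zero, in the program as well as in (\ref{eq-delta}). The proof of the next theorem is in the Appendix.

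\begin{theorem}\label{th-fluid}
Let the network be fully reserved, with all $T_k>0$. Let $\Delta<\Delta^0_f$ and $\eta>0$. For suitable propagation delays, there is a fluid FIFO scenario, obeying the arrival curves, in which a bit of $f$ is delayed by more than $\Delta$, although:

(i) every node $k$ serves at least $R_k(t-s-T_k)$ in each interval $(s,t)$ in which it is backlogged;

(ii) no source or node ever sends faster than $1+\eta$ times its nominal rate $\rho_f$ or $R_k$.

The backlogged periods of each node can be made arbitrarily far apart.
\end{theorem}

This scenario is produced by the fluid idealizations of actual ports. Consider a CBS whose credit is frozen during higher priority transmissions, with $\sigma_H,\rho_H>0$; an SP queue is the case $I=c$. When higher priority traffic flows at rate $r_H$, the queue can be served at rate $I(1-r_H/c)$. So $R=I(1-\rho_H/c)$ and $T=\sigma_H/(c-\rho_H)$. Let $A^*$ be the output in Theorem \ref{th-fluid}, with $(1+\eta)R\le I$. Choose $r_H=c(1-\dot A^*/I)$ while the queue is backlogged, and $r_H=0$ otherwise. The port then outputs $A^*$. By (i) and the long gaps between backlogged periods, $r_H$ obeys the token bucket $(\sigma_H,\rho_H)$.

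\section{Delay Bounds and Stability with Cyclic Dependencies}\label{sec-6}

\subsection{Rings}

A ring has nodes $\mathbb{Z}_N$, and all its links have the form $(k,k+1)$. The following proof compares each node with its predecessor, in the spirit of \cite{TG96}. There, the contraction comes from spare capacity. Here it comes from FIFO.

\begin{theorem}\label{th-ring}
Every ring with $\rho(k)\le R_k$ for all $k$ is stable. Specifically, let $f$ be a flow with a longest route, and let $j$ be its last node. Then $z^*_k\le CR_j/\rho_f$ for all $k$, where
$$
C=\sum_{f'}\sigma_{f'}+\sum_kR_k\big[T_k+x_k(l^M(k))\big].
$$
Stability also holds whenever each strongly connected component of the graph of links is a single node or a single cycle.
\end{theorem}

\begin{proof}
Let $C_k$ be $R_k[T_k+x_k(l^M(k))]$ plus the bursts of the flows ending at $k$, so that $C=\sum_kC_k$. Let $(z,w)$ be feasible.

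If $u=(k,k+1)$ is not a segment, then $z_{k+1}=0$. Otherwise $B_u\le C_k$, and every member of $U_{k+1}$ is $u$ or has the form $vu$. Since $\rho(u)\le R_k$ and $\rho(vu)\le\rho(v)$, comparing (\ref{eq-lp2}) with the constraint (\ref{eq-lp1}) for $u$ gives $z_{k+1}\le z_k+C_k$.

For $k=j$, more is true. If $vu$ is a segment, then $v$ is shorter than the route of $f$ and ends at $j$, so $f\in F(v)$. But $f\notin F(u)$. With $\beta=\rho_f/R_j$, we get $\rho(vu)\le\rho(v)-\rho_f\le(1-\beta)\rho(v)$, and also $\rho(u)\le(1-\beta)R_j$. Hence
$$
z_{j+1}\le(1-\beta)(z_j+C_j)\le(1-\beta)(z_{j+1}+C).
$$
So $z_k\le z_{j+1}+C\le C/\beta$ for all $k$, and Theorem \ref{th-ub} applies.

For the last statement, suppose that the homogeneous system has a solution with $z\ne0$. Take a component on which $z\ne0$, such that $z=0$ on all components upstream of it. By (\ref{eq-lp1}), $w_u=0$ for the segments that start upstream. So the solution restricts to the component, with the routes cut down to it. For a single node, (\ref{eq-lp2}) gives $z=0$. For a cycle, the argument above with $C=0$ does. This is a contradiction.
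\end{proof}

For the symmetric ring, the program can be solved by hand.

\begin{corollary}\label{cor-sym}
Suppose that at each node of a ring, one flow with parameters $(\sigma,\rho,l^m,l^M)$ starts and crosses $h$ nodes, $2\le h\le N$. Let all nodes have parameters $R=h\rho$, $T$ and $x$. Then
\begin{multline*}
\Delta_f(\ell)=\Big(1+\frac1h\Big)^{h-1}\Big[\frac{(2h-1)\sigma-\ell}{R}+hT\\
+(h-1)x(l^M)+x(\ell)\Big].
\end{multline*}
This is the exact worst-case delay over all $\pi$, and for each $\pi$ if $N\ge2h-1$.
\end{corollary}

\begin{proof}
A segment with $r$ links has rate $(h-r)\rho$. For $u=(k,k+1)$, we have $B_u=B$, where $B=\sigma+R[T+x(l^M)]$. In the comparison of the preceding proof, the ratio of the coefficients for a segment with $r$ links is $\frac{h-r}{h-r+1}\le\frac{h-1}{h}$. Equality holds for $u$, and it is feasible to make only $w_u$ positive. Hence $\Phi_{k+1}(z)=\frac{h-1}{h}(z_k+B)$, and $z^*_k=(h-1)B$.

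The right side of (\ref{eq-delta}) is now $RQ$ for every $j$, where $Q$ is the expression in square brackets. Summation by parts, as in (\ref{eq-abel}), shows that $P_j=\delta_1+\dots+\delta_j$ satisfies $P_j=Q+\frac1h\sum_{i<j}P_i$. So $P_j=(1+\frac1h)^{j-1}Q$. Exactness follows from Theorem \ref{th-lb}.
\end{proof}

Table \ref{tb-2} compares bounds for this ring when $x(v)=v/R$, with $e_h=(1+1/h)^{h-1}<e$. In the first row, total flow analysis without shaping curves feeds the nodal delay back to itself with gain $(h-1)/2$. The second row adds the nodal bounds of \cite[Cor.~2]{Jiang24}.

\begin{table}[htb]
\caption{The fully reserved symmetric ring}\label{tb-2}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Total flow analysis, $h\ge3$ & no finite bound\\ \hline
With ATS at every hop & $h\big(\frac{\sigma}{\rho}+T\big)$\\ \hline
No ATS, packetization ignored & $e_h\big[\frac{(2h-1)\sigma}{R}+hT\big]$\\ \hline
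No ATS, Corollary \ref{cor-sym} & $e_h\big[\frac{(2h-1)\sigma+(h-1)l^M}{R}+hT\big]$\\ \hline
\end{tabular}
\end{table}

Without ATS, the burst term stays below $2e\sigma/\rho$ for every $h$, whereas it grows linearly in the bound with ATS. The latencies, however, are paid up to $e$ times. Also, the third row is not a valid bound in the model. At a single node, ignoring packetization does no harm \cite{Jiang24}. On the ring, it misses exactly $e_h$ times the store-and-forward time $(h-1)l^M/R$.

\subsection{Short Routes in Any Topology}

For routes of three nodes, the condition of \cite{CL00} asks for a load below 50\%. In fact, no margin is needed.

\begin{theorem}\label{th-hops}
(i) If every route has at most three nodes and $\rho(k)\le R_k$ for all $k$, the network is stable.

(ii) There is a fully reserved network with routes of four nodes that is unstable for all propagation delays, bursts, latencies and functions $x_k$.
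\end{theorem}

\begin{proof}
For (i), let $(z,w)$ solve the homogeneous system, and put $p_k=z_k/R_k$. By (\ref{eq-lp1}), $w_u\le p_i$ if $u$ starts at $i$. Multiply (\ref{eq-lp2}) by $p_k$ and sum over $k$. This gives
\begin{align*}
\sum_kR_kp_k^2&\le\sum_f\rho_f\sum_{i\text{ before }k\text{ on }f}p_ip_k\\
&\le\sum_f\rho_f\sum_{k\text{ on }f}p_k^2\le\sum_kR_kp_k^2,
\end{align*}
where the middle step uses that a route has at most three nodes. So equality holds throughout. Suppose that some flow meets a node with $p>0$. Equality in the middle step forces its route to have three nodes $(j,i,k)$, with $p_j=p_i=p_k>0$. Equality in the first step forces $w_{(i,k)}=p_i$ and $w_{(j,i,k)}=p_j$. This violates (\ref{eq-lp1}) for $u=(i,k)$. Hence $z=0$.

For (ii), take the nodes $\mathbb{Z}_7^3$. From each node, in each of the three positive coordinate directions, a flow of rate $\rho$ goes three links straight on. Let $R_k=12\rho$. Two segments advance each coordinate by at most $6$. So if together they have the displacement of a segment modulo $7$, they have it in the integers, and they form that segment. The network is thus detour-free.

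Put $z_k=12\rho$, and let $w_u$ be $\frac12$, $\frac34$ or $1$ when $u$ has one, two or three links. After division by $\rho$, the left sides of (\ref{eq-lp1}) are $6+\frac94+2$, $9+3$ and $12$, all at most $12$. The right side of (\ref{eq-lp2}) is $3(\frac32+\frac32+1)\rho=z_k$. So the homogeneous system has a nonzero solution, and Corollary \ref{cor-stab} applies.
\end{proof}

\section{Concluding Remarks}\label{sec-7}

The $g^{x}$-server model has been carried from single nodes to FIFO networks without reshaping. Under full reservation, one linear program of polynomial size gives the best propagation-independent delay bound in any topology, with packetization accounted for exactly. In detour-free networks, it gives the worst case and decides stability for each choice of propagation delays. Rings, and networks with routes of at most three nodes, need neither ATS nor spare bandwidth to have bounded delay.

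The limits of these results are as follows. Exactness is with respect to the model (\ref{eq-gx}), and Theorem \ref{th-fluid} extends the lower bound to work-conserving ports only at the fluid level. A particular device, such as a standalone CBS that never outpaces its idle slope, may have a smaller worst case. Moreover, (\ref{eq-Delta}) is proved to be only an upper bound at a fixed load below 100\%, or for given propagation delays in a network with detours. The worst case in these settings is not determined here.

\appendix

\noindent{\bf A. Proof of Lemma \ref{lm-fix}}

\begin{proof}
By monotonicity, the iterates $\Phi^n(0)$ increase, and each satisfies $z\le\Phi(z)$. So their limit $\bar z$ is at most $z^*$.

For a link $u=(i,k)$, making only $w_u$ positive shows that $\Phi_k(z)\ge\rho(u)z_i/R_i$. Hence the set $K$ of nodes with $\bar z_k<\infty$ contains the predecessors of its members. By continuity, $\bar z_k=\Phi_k(\bar z)$ on $K$. Parts (i) and (ii) follow once we show that every finite $z\ge0$ with $z\le\Phi(z)$ satisfies $z\le\bar z$ on $K$.

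Suppose not. Then
$$\lambda=\min\{\bar z_k/z_k:\ k\in K,\ z_k>0\}<1 .$$
Let $k$ attain the minimum. We claim that some $u\in U_k$ has $B_u=0$ and a first node that also attains it. If not, each $u\in U_k$, with first node $i$, has either $z_i+B_u=0$ or $\bar z_i+B_u>\lambda(z_i+B_u)$. So there is a $\lambda'>\lambda$ with $\bar z_i+B_u\ge\lambda'(z_i+B_u)$ for all $u\in U_k$. Scaling an optimal solution for $\Phi_k(z)$ by $\lambda'$ gives $\bar z_k\ge\lambda'\Phi_k(z)\ge\lambda'z_k$, which is false. This proves the claim.

Now $B_u=0$ implies that every flow through the first node of $u$ follows $u$. Applying the claim repeatedly gives segments $u_1,u_2,\dots$, each with at least one link, such that every flow through the first node of $u_n$ follows $u_n\cdots u_1$. This is impossible for large $n$, because routes are finite.

For (iii), the feasible set is a nonempty polyhedron, on which $w$ is bounded if $z$ is. It is bounded exactly when its recession cone is $\{0\}$. This cone is the solution set of the homogeneous system, in which $z=0$ implies $w=0$.
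\end{proof}

\vspace{6pt}
\noindent{\bf B. Proof of Theorem \ref{th-fluid}}

\begin{proof}
We build the scenario in an acyclic cover of the network, and then fold it back using propagation delays.

\emph{Step 1: The cover.} Its nodes are the pairs $(k,\mu)$, where $\mu$ is an integer vector indexed by the links. Each link $(i,k)$ gives links of zero delay from $(i,\mu)$ to $(k,\mu+\mathbf{1}_{ik})$, where $\mathbf{1}_{ik}$ is a unit vector. Each flow has a copy starting at every copy of its first node.

The cover is acyclic. It is detour-free, since two walks with the same ends use each original link equally often (see Section \ref{sec-2}). Each $(k,\mu)$ has the same program $\Phi_k$ as $k$. Fix a copy of $f$. Let $S$ be the finite set of nodes from which its last node can be reached within $r$ links, with $r$ large. Number the nodes of $S$ as $1,2,\dots$ in topological order.

\emph{Step 2: States.} A state consists of a delay $w_k\ge0$ for each $k\in S$, and a level $\theta_{f'}\in[0,\sigma_{f'}]$ for each flow $f'$ that meets $S$. Nodes outside $S$ have $w_k=0$. With $i(u)$ the first node of $u$, let
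$$
y_k=\theta(k)+\sum_{u\in U_k}\rho(u)w_{i(u)},\qquad q_k=y_k+R_kw_k .
$$
Fix $\kappa\in(0,1)$. Let $\mathcal{P}_0$ be the box of all level vectors. Recursively, let $b_k$ be the maximum of $y_k$ on $\mathcal{P}_{k-1}$. Let $\mathcal{P}_k$ consist of the points of $\mathcal{P}_{k-1}$ extended by a $w_k\ge0$ with
\begin{equation}\label{eq-P}
q_k\le b_k+\kappa R_kT_k .
\end{equation}
Note that $w_k=0$ is always allowed. In particular, $b_k\ge\sigma(k)$.

Suppose that, for some $\zeta\ge0$, each first node $i$ of a member of $U_k$ lies in $S$ and has $b_i\ge\sigma(i)+\zeta_i$. Take full buckets for $F(k)$ and empty buckets otherwise. Let $w_{i(u)}$ be $\kappa$ times the variable $w_u$ of an optimal solution for $\Phi_k(\zeta)$, and let all other delays be zero. Since the cover is acyclic and detour-free, the nodes $i(u)$ are distinct, $F(i(u))\cap F(k)=F(u)$, and (\ref{eq-P}) at $i(u)$ follows from (\ref{eq-lp1}) for $u$. Hence $b_k\ge\sigma(k)+\kappa\Phi_k(\zeta)$.

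For $r$ large, we therefore have $b_k\ge\sigma(k)+[(\kappa\Phi)^n(0)]_k$ on the route of $f$. Now give the nodes of this route the delays chosen in Step 6 of the proof of Theorem \ref{th-lb}, with $\ell=0$. Let all other delays and all levels be zero. For $n$ large and $\kappa$ near $1$, this \emph{target} state lies in $\mathcal{P}_{|S|}$, and its delays sum to more than $\Delta$.

\emph{Step 3: Reaching a state.} Call a piecewise linear loop in $\mathcal{P}_k$ \emph{good} if it has two properties. It begins and ends with a stay at the rest state, where delays are zero and buckets are full. Also, for each $i\le k$, $q_i(t)-q_i(s)\le\kappa R_iT_i$ whenever $w_i>0$ on $(s,t)$.

Every point of $\mathcal{P}_k$ lies on a good loop. For $k=0$, go there and back along a straight line. For $k\ge1$, run in $\mathcal{P}_{k-1}$ a good loop through a maximizer of $y_k$, followed by a good loop through the projection of the given point. Define $w_k$ along the way as follows.
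\begin{itemize}
\item Keep $w_k=0$ until the maximizer is reached. Halt the other coordinates there, and raise $w_k$ to $\kappa T_k$.
\item Resume, keeping $q_k=b_k+\kappa R_kT_k$. Since $y_k\le b_k$, the delay $w_k$ stays positive.
\item At the projection of the given point, halt again and lower $w_k$ to zero, thereby passing through that point. Keep $w_k=0$ afterward.
\end{itemize}
This loop is good. By construction, the periods in which a given $w_i$ is positive are separated by intervals of positive length.

\emph{Step 4: The fluid scenario.} Traverse a good loop through the target at a small speed $\nu$, staying at rest before and after. Source $f'$ has the cumulative function $\rho_{f'}t+\sigma_{f'}-\theta_{f'}(t)$, which obeys its arrival curve. Sources that do not meet $S$ send at their nominal rates. At time $t$, node $k$ outputs the fluid that arrived at $t-w_k(t)$.

For small $\nu$, this is FIFO, and all rates are within a factor $1+O(\nu)$ of nominal, which gives (ii). Delays are bounded independently of $\nu$, so the state changes by $O(\nu)$ while a bit crosses the network. Since $\rho(k)=R_k$, the cumulative output of $k\in S$ is
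$$
A_k^*(t)=R_kt+\sigma(k)-q_k(t)+O(\nu),
$$
uniformly in $t$. The node is backlogged exactly when $w_k>0$. As $\kappa<1$ and $T_k>0$, property (i) follows for small $\nu$. The gaps between backlogged periods grow as $1/\nu$. The bit of $f$ that is sent when the target is visited has the delays of the target up to $O(\nu)$, so its total delay exceeds $\Delta$.

\emph{Step 5: Folding.} Only the finitely many nodes $(k,\mu)$ on flows that meet $S$ ever see a deviation from the nominal rates. All deviations occur within one bounded time interval $J$. Choose $\pi$ so that, for the distinct vectors $\mu$ of these nodes, the intervals $J+\mu\cdot\pi$ are far apart.

In the original network, let the sources start at time $0$ at their nominal rates, and let the nodes forward at once. With $t^\circ$ large, let node $k$ and its local sources imitate $(k,\mu)$ during $t^\circ+J+\mu\cdot\pi$. This is consistent across each link $(i,k)$, because $(\mu+\mathbf{1}_{ik})\cdot\pi=\mu\cdot\pi+\pi_{ik}$. The resulting scenario has all the required properties.
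\end{proof}

\end{document}
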